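# A short proof and a correction of the classification of approximations for minimal incomplete games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that only the values of the singletons and of the grand coalition of a cooperative game are known. For seven solution concepts and four classes of games, Černý compared the union of the solutions of all extensions with the imputation set, and considered their intersection. We give a short proof of this classification for at least three players and a positive surplus. Six of its entries are false as printed, and three more fail for exactly three players. We correct these and prove all the others. The main tool is a bound for convex games: the Shapley value, the $\tau$-value, the nucleolus and the (pre)kernel give no player more than his own value plus half of the surplus.

## 1 Introduction

A solution of an $n$-person game may depend on all $2^n$ coalition values, few of which are typically available. Incomplete games, introduced by Willson [13], model this situation. The case in which only the singletons and the grand coalition are known was studied by Masuya and Inuiguchi [8] and by Bok and Černý [1]. For this case, Černý [2] approximated a solution by its union and its intersection over all extensions from a given class. His main result is the classification in [2, Tables 1 and 2]. The method was later applied to player-centered games [3].

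The proofs in [2] parametrise the positive and the 1-convex extensions, evaluate solutions on these families, and use several structure theorems for convex and 1-convex games. We replace this by three short inequalities for convex games and a few explicit extensions. The only result we use without proof is Schmeidler's theorem on the nucleolus.

The classification cannot be proved exactly as printed, because [2, Lemmas 12 and 16] are false. In particular, convexity already gives the nontrivial approximations that [2] obtains from positivity. For at least three players and a positive surplus, we prove each entry of the two tables or refute it by proving the correct relation.

Section 2 fixes the notation and Section 3 introduces the extensions we need. Section 4 states and proves the classification, and Section 5 concludes.

## 2 Complete cooperative games

A *game* on $N=\{1,\dots,n\}$ is a function $w\colon2^N\to\mathbb R$ with $w(\emptyset)=0$. We write $i$ for $\{i\}$, $x(S)$ for $\sum_{i\in S}x_i$, and $\mathbf 1_T$ for the indicator vector of $T$. The *unanimity game* $u_T$ equals $1$ on the supersets of $T$ and $0$ elsewhere. The *upper vector* of $w$ is given by $b_i=w(N)-w(N\setminus i)$.

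**Definition 1.** A game $w$ is

1. *superadditive* (class $S^n$) if $w(S)+w(T)\le w(S\cup T)$ for disjoint $S,T$;
2. *convex* ($C^n$) if $w(S)+w(T)\le w(S\cup T)+w(S\cap T)$ for all $S,T$;
3. *positive* ($P^n$) if it is a nonnegative combination of unanimity games;
4. *1-convex* ($C_1^n$) if $b(N)\ge w(N)$ and $w(S)\le w(N)-b(N\setminus S)$ for all $S\ne\emptyset$.

Clearly $P^n\subseteq C^n\subseteq S^n$.

### 2.1 Solution concepts and payoff vectors

The *preimputations* $\mathcal I^*$ are the vectors with $x(N)=w(N)$. The *imputations* $\mathcal I$ are the preimputations with $x_i\ge w(i)$ for all $i$.

An order of the players defines a *marginal vector*, which pays $w(S\cup i)-w(S)$ to a player $i$ with set of predecessors $S$. The *Shapley value* $\phi$ is the average of the marginal vectors, and the *Weber set* $\mathcal W$ is their convex hull.

Let $a_i=\max_{S\ni i}\,(w(S)-b(S\setminus i))$. If $a\le b$ and $a(N)\le w(N)\le b(N)$, the *$\tau$-value* [12] is the unique preimputation on the segment $[a,b]$. Otherwise it is undefined.

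Put $e(S,x)=w(S)-x(S)$ and $s_{ij}(x)=\max\{e(S,x)\mid i\in S,\ j\notin S\}$.

- The *core* $\mathcal C$ consists of the $x\in\mathcal I^*$ with $e(S,x)\le0$ for all $S$.
- The *prekernel* $\mathcal K^*$ consists of the $x\in\mathcal I^*$ with $s_{ij}(x)=s_{ji}(x)$ for all $i\neq j$.
- The *kernel* $\mathcal K$ consists of the $x\in\mathcal I$ for which $s_{ij}(x)>s_{ji}(x)$ implies $x_j=w(j)$.
- The *nucleolus* $\eta$ is the imputation that lexicographically minimises the non-increasingly ordered list of the excesses $e(S,x)$.

**Theorem 1** (Schmeidler [11]). *If $\mathcal I\neq\emptyset$, the nucleolus exists, is unique, and lies in the kernel.*

## 3 Incomplete cooperative games

A *minimal incomplete game* $v$ specifies only $v(N)$ and the values $v(i)$. Its *surplus* is $\Delta=v(N)-\sum_iv(i)$. An *extension* is a game with these values, and a *$C$-extension* is an extension in the class $C$. All extensions share the sets $\mathcal I$ and $\mathcal I^*$.

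Subtracting the additive game $S\mapsto\sum_{i\in S}v(i)$ translates all seven solutions. It also maps the extensions in each of our classes bijectively onto those of the normalised game. For $P^n$ this needs $v(i)\ge0$, without which there is no positive extension. So we assume $v(i)=0$ for all $i$, and then
$$\mathcal I=\{x\ge0\mid x(N)=\Delta\}.$$
Except in Remark 1, we also assume $n\ge3$ and $\Delta>0$.

### 3.1 Sets of $C$-extensions

Every superadditive extension is monotone, since $w(S\cup i)\ge w(S)+w(i)=w(S)$. Hence its values lie in $[0,\Delta]$ and its marginal vectors lie in $\mathcal I$.

The games $\Delta u_T$ with $|T|\ge2$ are positive extensions. We also use the following games, which appear in [2] as $w_\alpha$. For $x\in\mathcal I$, let
$$w_x(S)=\begin{cases}x(S)&\text{if }|S|\ge2,\\0&\text{otherwise.}\end{cases}$$

**Lemma 2.** *Let $x\in\mathcal I$.*

1. *If an extension satisfies $w(S)\le x(S)$ for all $S$, with equality for $|S|\ge n-1$, then $b=x$ and $w$ is 1-convex.*
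2. *The extension $w_x$ is 1-convex and superadditive.*
3. *For $n=3$, every 1-convex extension is superadditive.*

*Proof.* 1. We have $b_i=x(N)-x(N\setminus i)=x_i$. So $b(N)=w(N)$ and $w(N)-b(N\setminus S)=x(S)\ge w(S)$.

2. Part 1 applies. For disjoint nonempty $S,T$, we have $w_x(S\cup T)=x(S)+x(T)\ge w_x(S)+w_x(T)$.

3. By 1-convexity, $b(N\setminus i)\le\Delta\le b(N)$ for all $i$, so $0\le b_i\le\Delta$ for all $i$. Thus every pair has its value in $[0,\Delta]$, which for $n=3$ is superadditivity. ∎

Lemma 12 of [2] asserts that $w_x$ is convex for $x=\Delta\mathbf 1_k$. It is not: for distinct $i,j,k$,
$$w_x(\{i,k\})+w_x(\{j,k\})=2\Delta>\Delta=w_x(\{i,j,k\})+w_x(k).$$
Lemma 16 of [2] asserts that this game has Shapley value $x$. This also fails, as $k$ receives nothing in the orders in which he is first.

## 4 Approximations of solution concepts

**Definition 2** [2]. The *weak solution* $\cup\mathcal S(C)$ is the union of $\mathcal S(w)$ over all $C$-extensions $w$ for which $\mathcal S(w)$ is defined. The *strong solution* $\cap\mathcal S(C)$ is the corresponding intersection.

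**Theorem 3.** *Let $v$ be a $C$-extendable minimal incomplete game with $n\ge3$ and $\Delta>0$. The relation of $\cup\mathcal S(C)$ to $\mathcal I$ is as follows.*

| $C$ | $\phi$ | $\tau$ | $\eta$ | $\mathcal K$ | $\mathcal K^*$ | $\mathcal C$ | $\mathcal W$ |
|---|---|---|---|---|---|---|---|
| $C_1^n$, $n\ge4$ | $\supsetneq$ | $=$ | $=$ | $=$ | $\supseteq$ | $=$ | $\supsetneq$ |
| $C_1^3$ | $\subsetneq^\dagger$ | $=$ | $=$ | $=$ | $=$ | $=$ | $=^\dagger$ |
| $S^n$ | $\subsetneq^\dagger$ | $=$ | $=$ | $=$ | $=$ | $=$ | $=$ |
| $C^n$ | $\subsetneq^\dagger$ | $\subsetneq^\dagger$ | $\subsetneq^\dagger$ | $\subsetneq^\dagger$ | $\subsetneq^\dagger$ | $=$ | $=$ |
| $P^n$ | $\subsetneq$ | $\subsetneq$ | $\subsetneq$ | $\subsetneq$ | $\subsetneq$ | $=$ | $=$ |

*The strong kernel, prekernel, core and Weber set are empty for all four classes, except that $\cap\mathcal W(C_1^3)\ne\emptyset$.*

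The entries marked $\dagger$ and the final exception contradict [2]. Every other entry is the claim of [2] or a stronger one.

The ten strict inclusions in the last two rows have a common cause. On convex extensions, all five solutions lie in
$$\mathcal H=\{x\in\mathcal I\mid x_k\le\Delta/2\text{ for all }k\}\subsetneq\mathcal I.$$
Theorem 3 is the combination of Theorems 4, 5, 7, 8 and 9 below. In the row $C_1^3$, the upper bounds are inherited from $S^3$ by Lemma 2.3.

### 4.1 The Shapley value

**Theorem 4.**

1. $\cup\phi(S^n)\subsetneq\mathcal I$.
2. $\cup\phi(C^n)\subseteq\mathcal H$.
3. *For $n\ge4$, $\cup\phi(C_1^n)=\mathcal I^*$.*

*Proof.* 1. All marginal vectors lie in $\mathcal I$, and player $k$ gets $0$ when he is first. So $\phi\in\mathcal I$ and $\phi_k<\Delta$, which excludes $\Delta\mathbf 1_k$.

2. Pair each order with its reverse. The two sets $S,T$ of predecessors of $k$ partition $N\setminus k$. Since $w\ge0$, the two payoffs of $k$ add up to at most
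$$w(S\cup k)+w(T\cup k)\le w(N)+w(k)=\Delta.$$

3. Fix $x\in\mathcal I$ and take any $y$ with $y(N)=0$. Let $h(S)=y(S)-M$ for $|S|=2$ and $h(S)=0$ otherwise, with $M$ so large that $h\le0$. Since $2<n-1$, the extension $w_x+h$ is 1-convex by Lemma 2.1.

In the game $h$, player $i$ can have a nonzero payoff only when he is second or third. Hence $n\phi_i(h)$ is the mean of $h$ over the pairs containing $i$, minus its mean over the pairs avoiding $i$:
$$n\phi_i(h)=\Big(y_i-\frac{y_i}{n-1}-M\Big)-\Big(-\frac{2y_i}{n-1}-M\Big)=\frac{ny_i}{n-1}.$$
So $\phi(w_x+h)=\phi(w_x)+y/(n-1)$, which ranges over all of $\mathcal I^*$. ∎

### 4.2 The $\tau$-value

**Theorem 5.**

1. $\cup\tau(S^n)=\cup\tau(C_1^n)=\mathcal I$.
2. $\cup\tau(C^n)\subseteq\mathcal H$.

*Proof.* 1. Whenever $\tau$ is defined, $\tau\ge a\ge0$, so $\tau\in\mathcal I$. For $w_x$ we have $b=x$. Also $a=x$, because $w_x(S)-x(S\setminus i)\le x_i$ for $S\ni i$, with equality at $S=N$. Thus $\tau(w_x)=x$.

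2. By convexity, no marginal contribution of a player $j$ exceeds $b_j$. Building $S\ni k$ from $\{k\}$ one player at a time gives $w(S)\le b(S\setminus k)$. Hence $a=0$, and the choice $S=N$ yields
$$0\le b_k\le\Delta\le b(N\setminus k).$$
So $\tau$ is defined and $\tau_k=\Delta\, b_k/b(N)\le\Delta/2$. ∎

The formula for $\tau$ on convex games is known [5]. We only add the comparison of $b_k$ with $b(N\setminus k)$.

### 4.3 The nucleolus and the (pre-)kernel

The next lemma is classical, as is the use of coalitions of maximum excess in its proof [7, 10]. We include the argument because it is short.

**Lemma 6.** *A superadditive extension satisfies $\mathcal K^*\subseteq\mathcal K$. A convex extension also satisfies $\mathcal K\subseteq\mathcal C$.*

*Proof.* Let $x\in\mathcal K\cup\mathcal K^*$ and $\mu=\max_Se(S,x)$. We claim that if $\mu>0$, then no player belongs to all maximisers. Indeed, a maximiser $S$ has $x(S)<w(S)\le\Delta$, so $x_j>0$ for some $j\notin S$. A player $i$ in all maximisers would have $s_{ij}=\mu>s_{ji}$, which both definitions forbid.

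If $x_i<0$, then $\mu\ge e(i,x)>0$. Moreover, adding $i$ to a coalition raises its excess by monotonicity, so $i$ is in all maximisers. This is impossible, hence $x\in\mathcal I$ and $\mathcal K^*\subseteq\mathcal K$.

If $w$ is convex, then
$$e(S\cap T,x)\ge e(S,x)+e(T,x)-e(S\cup T,x).\tag{1}$$
So the intersection of all maximisers is a maximiser. If $\mu>0$, it is nonempty, contrary to the claim. Thus $x\in\mathcal C$. ∎

**Theorem 7.**

1. *For $x\in\mathcal I$, $\mathcal K^*(w_x)=\mathcal K(w_x)=\{\eta(w_x)\}=\{x\}$. Consequently, the weak nucleolus and the weak kernel of $S^n$ and of $C_1^n$ equal $\mathcal I$, and $\cup\mathcal K^*(S^n)=\mathcal I\subseteq\cup\mathcal K^*(C_1^n)$.*
2. *The sets $\cup\eta(C^n)$, $\cup\mathcal K(C^n)$ and $\cup\mathcal K^*(C^n)$ are contained in $\mathcal H$.*

*Proof.* 1. In $w_x$, all excesses at $x$ are nonpositive and $e(N\setminus j,x)=0$. So every $s_{ij}(x)$ is zero, and $x\in\mathcal K^*\subseteq\mathcal K$.

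Let $z\in\mathcal I$ differ from $x$, and choose $i,j$ with $z_i<x_i$ and $z_j>x_j\ge0$. Consider a coalition containing $j$ but not $i$. If it has at least two members, exchanging $j$ for $i$ raises its excess at $z$. If it is $\{j\}$, then $e(j,z)<0<e(N\setminus j,z)$. So $s_{ij}(z)>s_{ji}(z)$ and $z\notin\mathcal K$. Theorem 1 now gives $\eta(w_x)=x$. The consequences follow from Lemmas 2.2 and 6.

2. By Theorem 1 and Lemma 6, it suffices to treat $x\in\mathcal K$. Suppose $x_k>0$. For every $j\ne k$, the kernel condition gives $s_{kj}\ge s_{jk}\ge e(j,x)=-x_j$. So some $S_j$ containing $k$ but not $j$ has $e(S_j,x)\ge-x_j$.

All excesses are nonpositive by Lemma 6, so (1) gives $e(S\cap T,x)\ge e(S,x)+e(T,x)$. Since $\bigcap_{j\ne k}S_j=\{k\}$,
$$-x_k=e(k,x)\ge\sum_{j\ne k}e(S_j,x)\ge-x(N\setminus k)=x_k-\Delta.$$
Thus $x_k\le\Delta/2$. ∎

### 4.4 The core and the Weber set

As in [2], the game $\Delta u_N$ settles most of the remaining entries.

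**Theorem 8.** *The weak core equals $\mathcal I$ for all four classes. The weak Weber set equals $\mathcal I$ for $P^n$, $C^n$, $S^n$ and $C_1^3$. It equals $\mathcal I^*$ for $C_1^n$ with $n\ge4$.*

*Proof.* Every core lies in $\mathcal I$, and so does the Weber set of every superadditive extension. The positive extension $\Delta u_N$ has $\mathcal C=\mathcal W=\mathcal I$, which settles $P^n$, $C^n$ and $S^n$.

For $C_1^n$, we have $\mathcal C(w_x)=\{x\}$, because the constraints for the coalitions $N\setminus j$ force $z\le x$ for every $z$ in the core. For $n\ge4$, use $\phi\in\mathcal W\subseteq\mathcal I^*$ and Theorem 4.3. For $n=3$ and $x=\Delta\mathbf 1_1$, an order of $w_x$ starting with $1,j$ gives $\Delta\mathbf 1_j$, and one starting with $j,1$ gives $\Delta\mathbf 1_1$. So $\mathcal W(w_x)=\mathcal I$. ∎

**Theorem 9.** *The strong kernel, prekernel, core and Weber set are empty for all four classes, except that $\cap\mathcal W(C_1^3)$ contains $c=\frac\Delta3\mathbf 1_N$.*

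*Proof.* In the positive extension $\Delta u_{N\setminus i}$, player $i$ receives $0$ throughout $\mathcal W$ and $\mathcal C$. By Lemma 6, the same holds in $\mathcal K$ and $\mathcal K^*$. No preimputation is zero in every coordinate, so this settles $P^n$, $C^n$ and $S^n$.

For $C_1^n$, the games $w_x$ have $\mathcal K=\mathcal K^*=\mathcal C=\{x\}$, so only $\mathcal W$ remains. Let $n\ge4$. Given $i$, choose $x\in\mathcal I$ with $x_i=0$. The extension $S\mapsto w_x(S\setminus i)$ is 1-convex by Lemma 2.1, and all its marginal vectors pay $0$ to $i$. We conclude as before.

Finally, let $w$ be a 1-convex extension with $n=3$. By separation, it suffices to find, for each $y\in\mathbb R^3$, a marginal vector $m$ with $y\cdot m\ge y\cdot c$. Relabel the players so that $y_1\ge y_2\ge y_3$. Then it is enough that $m_1\ge\Delta/3$ and $m_1+m_2\ge2\Delta/3$. If $b_2\le2\Delta/3$, the marginal vector $(\Delta-b_2,b_2,0)$ works. Otherwise $b_3\le\Delta-b_2<\Delta/3$, and $(\Delta-b_3,0,b_3)$ works. ∎

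This completes the proof of Theorem 3.

**Remark 1.** The excluded cases are degenerate.

- If $\Delta<0$, none of the classes contains an extension. For $C_1^n$, this is because $b(N\setminus i)\le\Delta\le b(N)$ forces $b\ge0$.
- If $\Delta=0$, the zero game is the only superadditive extension, and all its solutions equal $\mathcal I=\{0\}$. It is also the only 1-convex extension for $n\le3$. For $n\ge4$, the first row of the table holds with the same proof.
- If $n=2$ and $\Delta>0$, the only extension is $\Delta u_N$. Its core and Weber set equal $\mathcal I$, and the other five solutions are the midpoint of $\mathcal I$.

### 4.5 Sharpness of the bound

The following complement is not needed for Theorem 3. The coincidence of solutions on the games in its proof is known [4, 9], and the symmetry of excesses behind it is studied in [6].

**Proposition 10.** *Under the assumptions of Theorem 3, with $C=P^n$ or $C=C^n$, each of the weak solutions for $\phi,\tau,\eta,\mathcal K,\mathcal K^*$ equals $\mathcal H$.*

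*Proof.* A vertex of $\mathcal H$ has at most one coordinate outside $\{0,\Delta/2\}$, and hence none, as the coordinates sum to $\Delta$. So every $x\in\mathcal H$ can be written as $x=\frac12\sum_{|T|=2}\lambda_T\mathbf 1_T$ with $\lambda_T\ge0$ and $\sum\lambda_T=\Delta$.

The positive extension $w=\sum\lambda_Tu_T$ has $\phi=x$ and $b=2x$, hence also $\tau=x$. Moreover,
$$e(S,x)=-\tfrac12\sum_{|T\cap S|=1}\lambda_T=e(N\setminus S,x),$$
so $x\in\mathcal K^*\subseteq\mathcal K$.

The same identity gives $e(S,2x-\eta)=e(N\setminus S,\eta)$. As $\eta\in\mathcal C$, the vector $2x-\eta$ lies in the core and has the same ordered excesses as $\eta$. Uniqueness of the nucleolus gives $\eta=x$. The reverse inclusions are Theorems 4.2, 5.2 and 7.2. ∎

## 5 Conclusion

For $n\ge3$ and $\Delta>0$, the corrected classification follows from one bound for convex games and a few explicit extensions. In the original coordinates, the bound reads
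$$v(k)\le x_k\le v(k)+\Delta/2.$$

Černý [2] asked at which point between convexity and positivity the weak solutions become nontrivial, for instance among the $k$-monotonic games. By Proposition 10, for $\phi,\tau,\eta,\mathcal K$ and $\mathcal K^*$ they are nontrivial already for convex games. When positive extensions exist, these five weak solutions are the same for every class between $P^n$ and $C^n$.

We have not determined the exact sets $\cup\phi(S^n)$ and, for $n\ge4$, $\cup\mathcal K^*(C_1^n)$. It would also be interesting to find analogues of the bound when more coalition values are known.

## References

[1] J. Bok, M. Černý: 1-convex extensions of incomplete cooperative games and the average value. arXiv:2107.04679.

[2] M. Černý: Approximations of solution concepts of cooperative games. arXiv:2212.04748 (2022).

[3] M. Černý, M. Grabisch: Player-centered incomplete cooperative games. arXiv:2303.17033.

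[4] X. Deng, C. H. Papadimitriou: On the complexity of cooperative solution concepts. Math. Oper. Res. 19 (1994).

[5] T. S. H. Driessen: Contributions to the theory of cooperative games: the $\tau$-value and $k$-convex games. PhD thesis, Nijmegen (1985).

[6] A. Kar, M. Mitra, S. Mutuswami: On the coincidence of the prenucleolus and the Shapley value. Math. Social Sci. 57 (2009).

[7] M. Maschler, B. Peleg, L. S. Shapley: The kernel and bargaining set for convex games. Int. J. Game Theory 1 (1971).

[8] S. Masuya, M. Inuiguchi: A fundamental study for partially defined cooperative games. Fuzzy Optim. Decis. Mak. 15 (2016).

[9] A. van den Nouweland, P. Borm, W. van Golstein Brouwers, R. Groot Bruinderink, S. Tijs: A game theoretic approach to problems in telecommunication. Management Sci. 42 (1996).

[10] B. Peleg, P. Sudhölter: Introduction to the Theory of Cooperative Games, 2nd ed. Springer (2007).

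[11] D. Schmeidler: The nucleolus of a characteristic function game. SIAM J. Appl. Math. 17 (1969).

[12] S. H. Tijs: Bounds for the core and the $\tau$-value. In: Game Theory and Mathematical Economics. North-Holland (1981).

[13] S. J. Willson: A value for partially defined cooperative games. Int. J. Game Theory 21 (1993).
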